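# Fundamentality of Ridge Functions in Measure and in $L^p$, $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a nonempty set of real $d\times n$ matrices, and let $\mathcal M(\Omega)$ be the span of the functions $g(Ax)$ with $A\in\Omega$ and $g$ continuous. For $0\le p<1$, where $p=0$ means convergence in measure, we prove that $\mathcal M(\Omega)$ is dense in $L^p_{\rm loc}(\mathbb R^n)$ if and only if the row spaces of these matrices cannot be covered by finitely many hyperplanes. For every $\Omega$ we identify the closure as a finite sum of spaces of generalized ridge functions. We also determine when the solutions of a linear system with constant coefficients and one unknown function are dense in measure and, for systems with homogeneous symbols, when they are dense in $L^p_{\rm loc}$, $0<p<1$.

## 1. Introduction

A ridge function on $\mathbb R^n$ is a function $g(a\cdot x)$ or, more generally, $g(Ax)$ with $A$ a real $d\times n$ matrix. Sums of such functions are used in tomography, statistics, neural networks and partial differential equations (see [13, 20]). Write $L(A)\subseteq\mathbb R^n$ for the row space of $A$. For a nonempty set $\Omega$ of such matrices put

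$$\mathcal M(\Omega)=\operatorname{span}\{g(Ax):A\in\Omega,\ g\in C(\mathbb R^d)\},\qquad L(\Omega)=\bigcup_{A\in\Omega}L(A).$$

Lin and Pinkus [16], and for $d=1$ Vostrecov and Kreines [21], proved that $\mathcal M(\Omega)$ is dense in $C(\mathbb R^n)$ exactly when no nonzero polynomial vanishes on $L(\Omega)$. Each polynomial which does vanish there gives a differential equation satisfied by the whole closure. It is observed in [16, Remark 2.3] that the criterion persists in other spaces, provided that polynomials are dense and a certain integral functional is continuous. This covers $L^p_{\rm loc}$ for $1\le p<\infty$. It leaves out $p<1$ and convergence in measure, where there are no nonzero continuous linear functionals [8]. In particular, it does not tell us which functions are almost everywhere limits of elements of $\mathcal M(\Omega)$.

We settle these cases, and the answer is different. The Zariski closure of $L(\Omega)$ must be replaced by the smallest finite union of *linear subspaces* containing $L(\Omega)$. Section 2 contains the density theorem, and Section 3 some of its consequences. In Section 4 we find the closure of $\mathcal M(\Omega)$ for every $\Omega$. The main step there is that a finite sum of spaces of ridge functions is closed in $L^p_{\rm loc}(\mathbb R^n)$, $0\le p\le1$, for arbitrary real matrices.

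In Section 5 we ask which differential equations with constant coefficients survive such limits. For one equation with homogeneous symbol, and $0<p<1$, there are just two possibilities. Either the equation passes to all locally integrable limits, or its solutions are dense. The wave equation is of the first kind in one space dimension, and of the second kind in all higher dimensions.

We know of no earlier characterization for restricted directions when $p<1$. Density in measure with unrestricted directions appears in [12]. Closedness of finite sums has been studied for $p\ge1$ (see [19, 20]). For finitely many rational matrices, Christ's sublevel set theorem [7] implies that a polynomial outside $\mathcal M(\Omega)$ is not a limit in measure of elements of $\mathcal M(\Omega)$.

Several ideas are borrowed. Lemma 2.2 rests on the classical fact that the exponentials $e^{il\theta}$, $l\neq0$, span $L^p$ of the circle when $p<1$ (see [2, 14]). Our use of it is related to the localization of symbols at infinity [4]. The cohomological method of Section 4 follows Austin's work [5] on difference equations over compact abelian groups, and the complex we use is modelled on one for ideals of subspace arrangements [9]. Lemma 5.3 adapts the series of Wolff [22].

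## 2. Main Result and Proof

Functions are complex valued. The results on $\mathcal M(\Omega)$ hold for real functions on taking real parts. The letter $\mu$ always denotes a finite positive Borel measure on $\mathbb R^n$ with compact support. The distance in $L^p(\mu)$ is $\int|f-g|^p\,d\mu$ for $0<p<1$, and $\int\min(1,|f-g|)\,d\mu$ for $p=0$. When no measure is named, Lebesgue measure is meant. The space $C(\mathbb R^n)$ carries uniform convergence on compact sets. We write

$$e_\zeta(x)=e^{i\zeta\cdot x}\quad(\zeta\in\mathbb C^n),\qquad \tau_hf(x)=f(x+h),\qquad \Delta_h=\tau_h-1,\qquad D=-i\nabla .$$

**Theorem 2.1.** *The following are equivalent.*

(a) *$L(\Omega)$ is not contained in a finite union of hyperplanes through the origin.*

(b) *$\mathcal M(\Omega)$ is dense in $L^p(\mu)$ for every $\mu$ and every $0\le p<1$.*

(c) *$\mathcal M(\Omega)$ is dense in $L^0(B)$ for some ball $B$.*

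(d) *$\mathcal M(\Omega)$ interpolates arbitrary data on every finite set.*

For later use we work with a general linear subspace $Y\subseteq C(\mathbb R^n)$. Let $Y^\flat$ consist of the continuous functions which lie in the closure of $Y$ in $L^p(\mu)$ for all $\mu$ and all $0<p<1$. This is a closed subspace of $C(\mathbb R^n)$, and $(Y^\flat)^\flat=Y^\flat$.

Call $Y$ *invariant* if it is preserved by the substitutions $x\mapsto tx+c$ with $t\in\mathbb R\setminus\{0\}$ and $c\in\mathbb R^n$. In that case $Y^\flat$ is invariant too. Clearly $\mathcal M(\Omega)$ is invariant.

The first lemma is where $p<1$ is used.

**Lemma 2.2.** *Let $a\in\mathbb R^n$. Suppose that $f_t\to f$ in $C(\mathbb R^n)$ as $t\to\pm\infty$, and that $e_{ta}f_t\in Y^\flat$ for all large $|t|$. Then $e_{sa}f\in Y^\flat$ for every real $s$.*

*Proof.* Fix $\mu$ and $p$. Let $F_m(\theta)=\sum_{|l|<m}(1-|l|/m)e^{il\theta}$ be the Fejér kernel, and let $\kappa_m$ be the mean of $F_m^p$ over $[-\pi,\pi]$. By Hölder's inequality,
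$$\int_{|\theta|<\eta}F_m^p\,d\theta\le(2\eta)^{1-p}(2\pi)^p,$$
while $F_m\to0$ uniformly on $\eta\le|\theta|\le\pi$. Hence $\kappa_m\to0$.

For large $N$ the function
$$u_{N,\theta}=-\sum_{0<|l|<m}\Big(1-\frac{|l|}m\Big)e^{il\theta}\,e_{(s+lN)a}\,f_{s+lN}$$
belongs to $Y^\flat$. As $N\to\infty$ with $m$ fixed,
$$e_{sa}f-u_{N,\theta}=F_m(Na\cdot x+\theta)\,e_{sa}f+o(1),$$
uniformly in $\theta$ and on the support of $\mu$. Therefore
$$\frac1{2\pi}\int_{-\pi}^{\pi}\int|e_{sa}f-u_{N,\theta}|^p\,d\mu\,d\theta\le\kappa_m\int|f|^p\,d\mu+o(1).$$
Choosing $m$, then $N$, and then $\theta$, we see that $e_{sa}f\in(Y^\flat)^\flat=Y^\flat$. ∎

**Lemma 2.3.** *Let $X$ be a closed invariant subspace of $C(\mathbb R^n)$.*

(i) *If $f\in X\cap C^\infty$, then each homogeneous term $f_m$ of its Taylor series at $0$ is in $X$.*

(ii) *The set $\{\zeta\in\mathbb C^n:e_\zeta\in X\}$ is the common zero set of a family of homogeneous polynomials.*

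*Proof.* Part (i) follows by induction from
$$f_m(x)=\lim_{t\to0}t^{-m}(f-f_0-\dots-f_{m-1})(tx).$$
Thus $e_\zeta\in X$ if and only if $(\zeta\cdot x)^m\in X$ for all $m$. For fixed $m$ this is a system of linear conditions on the coefficients of $(\zeta\cdot x)^m$. These coefficients are homogeneous of degree $m$ in $\zeta$. ∎

**Proposition 2.4.** *Let $Y$ be invariant, and let $Z_1,\dots,Z_k$ be the irreducible components of the algebraic cone $Z=\{\zeta:e_\zeta\in Y^\flat\}$. Then each $V_j=Z_j\cap\mathbb R^n$ is a linear subspace, and $Z_j+V_j=Z_j$.*

*Proof.* We first show that for $a\in\mathbb R^n$ and any polynomial $w$,
$$e_aw\in Y^\flat\quad\Longrightarrow\quad e_{sa}w\in Y^\flat\ \text{ for all } s\in\mathbb R. \tag{2.1}$$
Let $w$ have degree $m$ and leading homogeneous part $w^*$. Put $f_t(x)=t^{-m}w(tx)$. By invariance $e_{ta}f_t\in Y^\flat$, and $f_t\to w^*$ as $|t|\to\infty$. Lemma 2.2 gives $e_{sa}w^*\in Y^\flat$ for all $s$. In particular $e_a(w-w^*)\in Y^\flat$, and (2.1) follows by induction on $m$.

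Now let $a\in V_j$ and $\zeta\in Z_j\setminus\{a\}$. Any finite subset of an irreducible variety of positive dimension lies on an irreducible curve in that variety. Choose such a curve $\Gamma\subseteq Z_j$ through $a$ and $\zeta$, and a nonconstant holomorphic map $\gamma$ of a disc into $\Gamma$ with $\gamma(0)=a$. Then
$$e_{\gamma(z)}=\sum_{m\ge0}z^m e_aw_m$$
with polynomials $w_m$, the series converging in $C(\mathbb R^n)$. Cauchy's formula shows that $e_aw_m\in Y^\flat$. By (2.1), for real $s$,
$$e_{\gamma(z)+sa}=\sum_{m\ge0}z^me_{(1+s)a}w_m\in Y^\flat .$$
Since $Z$ is algebraic, $\Gamma+sa\subseteq Z$, and so $\zeta+sa\in Z$. This also holds for $\zeta=a$, because $Z$ is a cone.

Hence $Z$ contains the Zariski closure of $Z_j+\mathbb Ca$. That closure is irreducible and contains $Z_j$, so it equals $Z_j$. Finally, $0\in Z_j$, as the components of a cone are cones. Consequently
$$V_j=\{a\in\mathbb R^n:Z_j+\mathbb Ra=Z_j\},$$
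which is a linear subspace. ∎

Finite unions of linear subspaces are algebraic sets, and they are closed under finite intersections. By the descending chain condition there is a smallest one containing $L(\Omega)$. We denote it by $\widehat L(\Omega)$. Since $e_a\in\mathcal M(\Omega)$ for $a\in L(\Omega)$, Proposition 2.4 gives
$$e_a\in\mathcal M(\Omega)^\flat\qquad\text{for all }a\in\widehat L(\Omega). \tag{2.2}$$

*Proof of Theorem 2.1.* If (a) holds, then $\widehat L(\Omega)=\mathbb R^n$. By (2.2) and the Stone–Weierstrass theorem, $\mathcal M(\Omega)^\flat=C(\mathbb R^n)$. This gives (b). Statements (c) and (d) are special cases of (b).

Suppose that (a) fails, say $L(\Omega)\subseteq b_1^\perp\cup\dots\cup b_k^\perp$ with $b_j\ne0$. Each subspace $L(A)$ lies in one of these hyperplanes. So $T=\Delta_{tb_1}\cdots\Delta_{tb_k}$ annihilates $\mathcal M(\Omega)$ for every $t>0$, as in [16, Lemma 5.1].

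Choose a real vector $c$ with $c\cdot b_j\neq0$ for all $j$. Then $Te^{c\cdot x}$ vanishes nowhere, so (d) fails. For small $t$, the operator $T$ is continuous from $L^0(B)$ to $L^0$ of a smaller ball. Hence (c) fails as well. ∎

## 3. Consequences and Remarks

In this section $d=1$, so that $\Omega$ is a set of vectors.

**Corollary 3.1.** *Let $\Omega\subset\mathbb R^n$ be infinite, with every $n$ of its elements linearly independent. Then $\mathcal M(\Omega)$ is dense in $L^p_{\rm loc}(\mathbb R^n)$ for $0\le p<1$. In particular, every measurable function is the almost everywhere limit of a sequence from $\mathcal M(\Omega)$.*

*Proof.* A hyperplane through the origin contains at most $n-1$ elements of $\Omega$. ∎

For example, any infinite set of the vectors $(1,t,\dots,t^{n-1})$ will do. If $n\ge3$, all of them are zeros of $\xi_1\xi_3-\xi_2^2$, so that $\mathcal M(\Omega)$ is not dense in $L^1$ of any ball. Thus the restriction $p<1$ cannot be relaxed.

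**Corollary 3.2.** *Let $\sigma\in C(\mathbb R)$ be real valued and not a polynomial, and let $0\le p<1$. The neural networks*
$$\sum_l c_l\,\sigma(t_l\,a_l\cdot x+\theta_l),\qquad a_l\in\Omega,\quad t_l,\theta_l\in\mathbb R,$$
*are dense in $L^p(\mu)$ for every $\mu$ if and only if $\Omega$ is not covered by finitely many hyperplanes through the origin.*

*Proof.* By [15] the functions $\sigma(ty+\theta)$ span a dense subspace of $C(\mathbb R)$. So the networks are dense in $\mathcal M(\Omega)$ for the topology of $C(\mathbb R^n)$. ∎

Since $\mu$ may be singular, the theorem also applies to radial functions.

**Corollary 3.3.** *Suppose that $S\subseteq\mathbb R^n$ is not covered by finitely many affine hyperplanes. Then the functions $g(|x-a|^2)$, with $a\in S$ and $g\in C(\mathbb R)$, span a dense subspace of $L^p(\mu)$ for all $\mu$ and $0\le p<1$.*

*Proof.* Carry $\mu$ to $\mathbb R^{n+1}$ by the map $x\mapsto(x,|x|^2)$. Apply Theorem 2.1 to the directions $(-2a,1)$, $a\in S$. ∎

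This includes the cone $x_1^2+x_2^2=2x_3^2$. Being the zero set of a homogeneous harmonic polynomial, it is a standard example of a set of centers for which density in $C(\mathbb R^3)$ fails [1].

*Remark 3.1.* If an integrable $f$ is outside the $L^1(\mu)$ closure, then by Vitali's theorem no approximating sequence is uniformly integrable. In Lemma 2.2 the error is concentrated on thin parallel slabs, where it is large.

## 4. The Closure of $\mathcal M(\Omega)$

Write $\widehat L(\Omega)=V_1\cup\dots\cup V_k$ with linear subspaces $V_j$. Let $d_j=\dim V_j$, and choose $d_j\times n$ matrices $A_j$ with $L(A_j)=V_j$. The numbers $d_j$ may exceed $d$.

**Theorem 4.1.** *Let $0\le p<1$. The closure of $\mathcal M(\Omega)$ in $L^p_{\rm loc}(\mathbb R^n)$ is*
$$\Big\{\sum_{j=1}^kg_j(A_jx):\ g_j\in L^p_{\rm loc}(\mathbb R^{d_j})\Big\}.$$
*A locally integrable $f$ belongs to this closure if and only if $q(D)f=0$, in the sense of distributions, for every polynomial $q$ vanishing on $\widehat L(\Omega)$.*

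In view of (2.2), the main task is to prove that the displayed space is closed. For subspaces $U_1,\dots,U_k$ of a finite-dimensional real vector space $G$, set
$$M^p=\sum_{j=1}^k\{f\in L^p_{\rm loc}(G):\tau_uf=f\text{ for all }u\in U_j\}.$$

**Theorem 4.2.** *For $0\le p\le1$, the space $M^p$ is closed in $L^p_{\rm loc}(G)$. Every polynomial in $M^0$ belongs to $M^1$.*

We shall show that $M^p$ has finite codimension in its closure. This needs some preliminary material.

Fix $p\in[0,1]$. A *$p$-space* is a separable, complete, metrizable vector space $E$ whose topology is given by an increasing sequence of F-seminorms $|\cdot|_m$. We require these to be $p$-homogeneous if $p>0$, and bounded if $p=0$. Closed subspaces, quotients and finite direct sums of $p$-spaces are $p$-spaces.

For a Euclidean space $T$, let $\mathcal L(T,E)$ be the $p$-space of measurable maps $f:T\to E$, modulo null sets, for which all the F-seminorms $\int_{|t|\le m}|f(t)|_m\,dt$ are finite. Thus $\mathcal L(T,\mathbb C)=L^p_{\rm loc}(T)$. By Fubini's theorem,
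$$\mathcal L(T,\mathcal L(W,E))=\mathcal L(T\oplus W,E).$$

The functor $\mathcal L(T,\cdot)$ preserves short exact sequences. Only surjectivity needs comment. Write a function with values in a quotient as a series of simple functions whose $m$th term has $m$th seminorm less than $2^{-m}$, for $m\ge2$. Then lift each term with the same bound.

A *$G$-module* will be a $p$-space with a jointly continuous linear action of $G$. Let $H^r(G,E)$ be Moore's cohomology, computed from measurable cochains $G^r\to E$. We use three known facts.

(H1) $H^0(G,E)$ is the space $E^G$ of fixed vectors. Short exact sequences of modules give natural long exact sequences. Cochains may be taken either as Borel maps or modulo null sets [18].

(H2) Every class has a Borel representative which maps bounded sets to relatively compact sets [6].

(H3) For the trivial module $\mathbb C$, measurable and continuous cohomology agree [6]. Hence, by van Est's theorem, $\dim H^r(G,\mathbb C)=\binom{\dim G}{r}$.

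We need Shapiro's lemma in the following form. For $p=0$ it is in [18].

**Lemma 4.3.** *Let $G=W\oplus T$, and let $E$ be a $W$-module. Let $W$ act on $\mathcal L(T,E)$ through the values, and $T$ by translation. Then the projection $G\to W$ and the inclusion of constant functions induce isomorphisms*
$$H^r(W,E)\to H^r(G,\mathcal L(T,E)),\qquad r\ge0.$$

*Proof.* This is clear for $r=0$.

Suppose first that $W=0$ and $r\ge1$. We must show that every cocycle $c:G^r\to\mathcal L(G,E)$ is a coboundary. By (H2) we may assume that $c\in\mathcal L(G^r\times G,E)$. For almost every $x_0$, the formula
$$b(h_1,\dots,h_{r-1})(x)=c(x-x_0,h_1,\dots,h_{r-1})(x_0)$$
then defines an element of $\mathcal L(G^{r-1}\times G,E)$, and hence a cochain. For almost every $x_0$, the cocycle identity for $(x-x_0,h_1,\dots,h_r)$, evaluated at $x_0$, says that $c$ is the coboundary of $b$.

In general, let $E_1=\mathcal L(W,E)$, with $W$ acting by translation only. Sending $v\in E$ to its orbit $w\mapsto w\cdot v$ embeds $E$ in $E_1$ as a submodule. The image is closed, since a convergent sequence of orbits has a subsequence converging at some $w$. Put $E_2=E_1/E$.

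By the first case, $E_1$ has no $W$-cohomology in positive degrees. Likewise $\mathcal L(T,E_1)=\mathcal L(G,E)$ has no $G$-cohomology in positive degrees. So for $r\ge1$ there is an exact sequence
$$H^{r-1}(W,E_1)\to H^{r-1}(W,E_2)\to H^r(W,E)\to0,$$
and a compatible one for the $G$-cohomology of the spaces $\mathcal L(T,\cdot)$. Induction on $r$, for all modules at once, completes the proof. ∎

Say that a module has *finite type* if each of its cohomology spaces is finite dimensional. Call a continuous module map an *equivalence* if it induces isomorphisms in every degree. By (H1), if two terms of a short exact sequence have finite type, then so does the third. By the five lemma, the corresponding statement holds for equivalences between two short exact sequences.

*Proof of Theorem 4.2.* We prove the following by induction on $k$, for all $G$:

$(*)$ *$M^p$ is closed and of finite type, and the inclusion $M^1\to M^0$ is an equivalence.*

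*Step 1. Reduction.* Let $W=U_1+\dots+U_k$ and $G=W\oplus T$. Suppose that $(*)$ holds for the corresponding sums $M^p_W\subseteq L^p_{\rm loc}(W)$. Since $\mathcal L(T,\cdot)$ preserves surjections, $M^p=\mathcal L(T,M^p_W)$. This space is closed, and Lemma 4.3 gives the rest of $(*)$.

We may therefore assume that $W=G$. If $k=1$, then $M^p$ consists of the constants, and (H3) applies. Let $k\ge2$.

*Step 2. A complex.* Fix $p$. For a proper subset $S$ of $[k]=\{1,\dots,k\}$, let $M_S$ be the part of the sum with $j\in S$, where $M_\emptyset=0$. By induction $M_S$ is closed and of finite type. Let $M_{[k]}$ be the *closure* of $M^p$. Then
$$\Delta_uM_S\subseteq M_{S\setminus\{j\}}\qquad(j\in S,\ u\in U_j). \tag{4.1}$$
For $S=[k]$ this uses the closedness of the right side.

Let $\varepsilon_1,\dots,\varepsilon_k$ generate an exterior algebra, with the usual basis $\{\varepsilon_S\}$. Put
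$$C^i=\bigoplus_{|S|=i}M_S\,\varepsilon_S,\qquad \delta z=(\varepsilon_1+\dots+\varepsilon_k)\wedge z .$$
Then $\delta$ maps $C^i$ to $C^{i+1}$, and $\delta^2=0$. Let $K^i$ be its kernel on $C^i$. Let $B^i=\delta C^{i-1}$, with the quotient topology of $C^{i-1}/K^{i-1}$. We have
$$B^1=0,\qquad B^k=M^p,\qquad K^k=M_{[k]}.$$

Contraction $\iota_j$ with the $j$th dual basis vector satisfies $\delta\iota_j+\iota_j\delta=1$. Thus for $z\in K^i$ and $u\in U_j$,
$$\Delta_uz=\delta(\iota_j\Delta_uz),$$
and $\iota_j\Delta_uz\in C^{i-1}$ by (4.1). Write $h\in G$ as $u_1+\dots+u_k$, with $u_j\in U_j$ depending linearly on $h$. Then
$$\Delta_hz=\delta\Big(\sum_{j=1}^k\tau_{u_1+\dots+u_{j-1}}\,\iota_j\Delta_{u_j}z\Big).$$
So $h\mapsto\Delta_hz$ is a continuous cocycle with values in $B^i$. In particular, $G$ acts trivially on $K^i/B^i$.

*Step 3. Closedness.* Suppose that $B^i$ has finite type, as it does for $i=1$. Sending $z$ to the class of its cocycle gives a linear map $K^i\to H^1(G,B^i)$ with kernel $B^i+(K^i)^G$. The elements of $(K^i)^G$ are tuples of constants. Hence $B^i$ has finite codimension in $K^i$.

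If $F$ is an algebraic complement, then $B^i\oplus F\to K^i$ is a continuous linear bijection of complete metrizable spaces. By the open mapping theorem, $B^i$ is closed in $K^i$ and its two topologies agree. By (H3), $K^i/B^i$ has finite type, and therefore so does $K^i$. If $i<k$, then $B^{i+1}=C^i/K^i$ has finite type as well.

On reaching $i=k$, we find that $M^p$ is closed and of finite type.

*Step 4. Comparison.* Now map the complex for $p=1$ into the complex for $p=0$. Suppose that $i<k$ and that this map is an equivalence on $B^i$. It is an equivalence on $C^i$ by the induction on $k$, and hence on $C^i/B^i$. In particular it is bijective on the fixed vectors of $C^i/B^i$. By Step 2,
$$K^i/B^i=\{w\in(C^i/B^i)^G:\delta w=0\}.$$
The map on $C^{i+1}$ is injective, so the map on $K^i/B^i$ is an isomorphism. The exact sequence
$$0\to K^i/B^i\to C^i/B^i\to B^{i+1}\to0$$
now gives an equivalence on $B^{i+1}$. Starting from $B^1=0$ we arrive at $B^k$. This proves $(*)$.

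*Step 5. Polynomials.* By Lemma 4.3 with $W=0$, the inclusion $L^1_{\rm loc}\to L^0_{\rm loc}$ is an equivalence. So is
$$L^1_{\rm loc}/M^1\to L^0_{\rm loc}/M^0,$$
which is therefore injective on fixed vectors.

Let $P\in M^0$ be a polynomial. By induction on its degree, $\Delta_hP\in M^1$ for all $h$. The class of $P$ modulo $M^1$ is thus a fixed vector whose image is zero. Hence $P\in M^1$. ∎

*Proof of Theorem 4.1.* Take $G=\mathbb R^n$ and $U_j=V_j^\perp$, so that the space in the theorem is $M^p$. Each $L(A)$, $A\in\Omega$, lies in some $V_j$. Thus $\mathcal M(\Omega)\subseteq M^p$, and $M^p$ is closed. By (2.2) and the Stone–Weierstrass theorem, the closure of $\mathcal M(\Omega)$ contains $g(A_jx)$ for every continuous $g$. These functions span a dense subspace of $M^p$, which proves the first assertion.

Let $J$ be the homogeneous ideal of polynomials vanishing on $\widehat L(\Omega)$. For each $j$, it lies in the ideal generated by the linear forms $u\cdot\xi$, $u\in U_j$. So the operators $q(D)$, $q\in J$, annihilate $M^1$.

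Let $f\in M^p$ be locally integrable, and let $\varphi\in C_c^\infty$. Then $f*\varphi$ is a limit in $L^1_{\rm loc}$ of combinations of translates of $f$. It therefore lies in the closed invariant space $M^0\cap C(\mathbb R^n)$. By Lemma 2.3 its homogeneous Taylor terms at any point lie in $M^0$, and by Theorem 4.2 they lie in $M^1$. Hence $q(D)(f*\varphi)=0$ for all $q\in J$ and all $\varphi$, and so $q(D)f=0$.

Conversely, a locally integrable solution of this system is a limit in $L^1_{\rm loc}$ of smooth solutions. These are limits of sums of exponential-polynomial solutions [11, Section 7.6]. Since $J$ is homogeneous, Taylor expansion shows that the latter are limits of polynomial solutions. By [16, Theorem 4.1], polynomial solutions are locally uniform limits of sums of ridge functions with directions in $\widehat L(\Omega)$. Hence the given solution lies in $M^p$. ∎

*Remark 4.1.* Finitely supported functionals decide density, by Theorem 2.1, but they do not describe the closure. Aliev [3] found seven directions on the cone $\xi_1\xi_3=\xi_2^2$ for which $x_2^2$ is a sum of ridge functions with nowhere continuous profiles. For these directions, every finitely supported functional annihilating $\mathcal M(\Omega)$ also annihilates $x_2^2$. Yet by Theorem 4.1, $x_2^2$ is not a limit in measure of elements of $\mathcal M(\Omega)$.

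## 5. Kernels of Differential Operators

For a proper ideal $I\subset\mathbb C[\xi_1,\dots,\xi_n]$, let $Z(I)\subseteq\mathbb C^n$ be its zero set, and put
$$\mathcal N(I)=\{u\in C^\infty(\mathbb R^n):q(D)u=0\text{ for all }q\in I\}.$$
We write $\mathcal N(P)$ when $I$ is generated by $P$.

Call a nonconstant homogeneous polynomial $Q$ *leafwise elliptic* if its real zeros form a linear subspace $V$, and $Q(\xi+v)=Q(\xi)$ for all $v\in V$. This means that $Q(D)$ differentiates only along $V^\perp$ and is elliptic there. Examples are $\xi_1$, $\xi_1+i\xi_2$ and $\xi_1^2+\dots+\xi_m^2$.

**Theorem 5.1.** *Let $I$ be homogeneous and $0<p<1$.*

(i) *If $I$ contains no product of leafwise elliptic polynomials, then $\mathcal N(I)$ is dense in $L^p(\mu)$ for every $\mu$.*

(ii) *Suppose that $I$ contains such a product $Q$, and let $B$ be an open ball. Then every $f\in L^1(B)$ in the $L^p(B)$ closure of $\mathcal N(I)$ satisfies $Q(D)f=0$ in $B$. In particular, $\mathcal N(I)$ is not dense in $L^p(B)$.*

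**Corollary 5.2.** *Let $P$ be homogeneous and nonconstant, and let $0<p<1$. If $P$ is a product of leafwise elliptic polynomials, then every locally integrable $f$ in the $L^p_{\rm loc}$ closure of $\mathcal N(P)$ satisfies $P(D)f=0$. Otherwise $\mathcal N(P)$ is dense in every $L^p(\mu)$.*

*Proof.* A factor of a homogeneous polynomial is homogeneous. A factor of a polynomial independent of certain variables is independent of them. So nonconstant factors of leafwise elliptic polynomials are leafwise elliptic. Thus $P$ divides a product of such polynomials only if it is itself such a product. Now apply Theorem 5.1. ∎

For the Laplacian, the first alternative is classical (see [10]). An indefinite real quadratic form of rank at least three is irreducible and not leafwise elliptic, so it falls under the second.

The next lemma provides a substitute for the missing linear functionals.

**Lemma 5.3.** *Let $Q$ be homogeneous of degree $r\ge1$ and elliptic on $\mathbb R^m$. There are points $y_l$ with $|y_l|\le2$, and numbers $c_l$ with $\sum|c_l|^p<\infty$ for all $p>0$, such that*
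$$\sum_lc_lu(y_l)=Q(D)u(0)$$
*whenever $u\in\mathcal N(Q)$ or $u$ is a polynomial of degree at most $r$.*

*Proof.* Both kinds of functions lie in $\mathcal H=\mathcal N(|\xi|^2Q)$. For $u\in\mathcal H$, interior elliptic estimates and scaling give
$$|Q(D)u(0)|\le C\max_{|y|\le1}|u(y)|,\qquad|\nabla u(x)|\le\frac C\rho\max_{|y-x|\le\rho}|u(y)|.$$
Let $K_s$ be the closed ball of radius $2-1/s$ about $0$, for $s=1,2,\dots$. By the Hahn–Banach theorem, the functional $u\mapsto Q(D)u(0)$ is represented on $\mathcal H$ by a complex measure $\nu_1$ on $K_1$.

Given $\nu_s$ on $K_s$, divide $K_s$ into $O(s^{2m})$ Borel sets of diameter at most $\eta s^{-2}$. Move the mass of each set to one of its points, obtaining a measure $\sigma_s$. If the constant $\eta$ is small enough, the gradient estimate gives
$$\Big|\int u\,d(\nu_s-\sigma_s)\Big|\le\tfrac12\|\nu_s\|\max_{K_{s+1}}|u|\qquad(u\in\mathcal H).$$
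So $\nu_s-\sigma_s$ agrees on $\mathcal H$ with a measure $\nu_{s+1}$ on $K_{s+1}$ of norm at most $\frac12\|\nu_s\|$.

The sum $\sum_s\sigma_s$ represents our functional. The $p$th powers of the moduli of its weights add up to at most $C_p\sum_ss^{2m}2^{-sp}<\infty$. ∎

*Proof of Theorem 5.1.* (i) Apply Proposition 2.4 to the invariant space $Y=\mathcal N(I)$. The cone $Z$ contains $Z(I)$. If $Z=\mathbb C^n$, then $Y^\flat=C(\mathbb R^n)$ and we are done.

Otherwise each $Z_j$ is a proper algebraic cone, invariant under $V_j$. It is therefore the common zero set of homogeneous polynomials $f_1,\dots,f_s$ which are invariant under $V_j$. After taking powers, we may assume that they have the same positive degree. Put $Q_j=\sum_lf_l\bar f_l$, where the bar conjugates the coefficients.

Then $Q_j$ vanishes on $Z_j$, and its real zero set is $Z_j\cap\mathbb R^n=V_j$. So $Q_j$ is leafwise elliptic. By the Nullstellensatz, a power of $\prod_jQ_j$ lies in $I$, contrary to the hypothesis.

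(ii) Let $Q=Q_1\cdots Q_k$, where $Q_j$ has degree $r_j$ and is elliptic along a subspace $U_j$. Apply Lemma 5.3 in $U_j$, and set
$$T_{j,t}u(x)=t^{-r_j}\sum_lc_{jl}\,u(x+ty_{jl}),\qquad t>0.$$
This operator commutes with differentiation and annihilates $\mathcal N(Q_j)$. If $u\in\mathcal N(Q)$, then $(Q_2\cdots Q_k)(D)u\in\mathcal N(Q_1)$, and so $T_{1,t}u\in\mathcal N(Q_2\cdots Q_k)$. Continuing in this way, we see that $T_t=T_{1,t}\cdots T_{k,t}$ annihilates $\mathcal N(Q)\supseteq\mathcal N(I)$.

Let $B'$ be a ball with closure in $B$. Since $|\sum a_l|^p\le\sum|a_l|^p$, the map $T_t:L^p(B)\to L^p(B')$ is continuous for small $t$. Hence $T_tf=0$ on $B'$.

By Taylor's formula and Lemma 5.3, $T_{j,t}$ tends to $Q_j(D)$ on test functions as $t\to0$, and the same holds for the transposed operators. Thus $T_tf\to Q(D)f$ in the sense of distributions on $B'$. This proves (ii). ∎

Terms of lower order can destroy the rigidity in (ii).

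**Proposition 5.4.** *Let $P$ be irreducible and $a\in\mathbb R^n$. Suppose that*
$$P(\xi+ta)=t^rP_a(\xi)+\text{lower powers of }t,$$
*with $r\ge1$ and $P_a$ nonconstant. Then $\mathcal N(P)$ is dense in $L^p(\mu)$ for all $\mu$ and $0\le p<1$.*

*Proof.* Since $\deg P_a<\deg P$, no nonconstant factor of $P_a$ divides $P$. So there is a $\zeta\in\mathbb C^n$ with $P_a(\zeta)=0$ and $P(\zeta)\ne0$.

For a dense set of $b\in\mathbb C^n$, the polynomial $z\mapsto P_a(\zeta+zb)$ is not identically zero. For such $b$, Hurwitz's theorem gives numbers $z_t\to0$, as $|t|\to\infty$, with
$$P(\zeta+ta+z_tb)=0.$$
Here $z_t\neq0$ for large $|t|$, because $P(\zeta+ta)$ is a nonzero polynomial in $t$.

We claim that $e_{\zeta+sa}(b\cdot x)^l\in\mathcal N(P)^\flat$ for all real $s$ and all $l\ge0$. Assuming this for smaller exponents, apply Lemma 2.2 to
$$f_t=z_t^{-l}e_\zeta\Big(e_{z_tb}-\sum_{m<l}\frac{(iz_tb\cdot x)^m}{m!}\Big)\longrightarrow e_\zeta\frac{(ib\cdot x)^l}{l!}.$$
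This proves the claim. So $\mathcal N(P)^\flat$ contains $e_\zeta w$ for every polynomial $w$, and hence equals $C(\mathbb R^n)$. ∎

Thus, in the plane, the solutions of $u_{xy}=u$ are dense in $L^p_{\rm loc}$ for $p<1$, while those of $u_{xy}=0$ are not.

For convergence in measure we can treat all ideals. Ellipticity in two or more variables is then no obstruction, as one expects from the theorems of Runge and Malgrange [17].

**Theorem 5.5.** *Let $I$ be any proper ideal. If $Z(I)$ lies in a finite union of hyperplanes*
$$\{\zeta\in\mathbb C^n:b\cdot\zeta=c\},\qquad b\in\mathbb R^n\setminus\{0\},\quad c\in\mathbb C, \tag{5.1}$$
*then $\mathcal N(I)$ is not dense in $L^0(B)$ for any ball $B$. Otherwise $\mathcal N(I)$ is dense in $L^0(\mu)$ for every $\mu$.*

*Proof.* In the first case, the Nullstellensatz shows that $I$ contains a product $\prod_j(b_j\cdot\xi-c_j)$, with repeated factors allowed. The operator $\tau_{tb_j}-e^{itc_j}$ annihilates the kernel of $b_j\cdot D-c_j$. As above, the product of these difference operators annihilates $\mathcal N(I)$. It does not annihilate all exponentials, and we conclude as in the proof of Theorem 2.1.

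In the second case, some component of $Z(I)$ lies in no hyperplane (5.1). Choose an irreducible curve $\Gamma$ in that component with the same affine span. Let $X$ be the closed subspace of $C(\mathbb R^n)$ consisting of the functions which lie in the closure of $\mathcal N(I)$ in every $L^0(\mu)$. Let $V\subseteq\mathbb R^n$ be a subspace of maximal dimension such that
$$e_{\zeta+v}\in X\qquad\text{for all }\zeta\in\Gamma,\ v\in V+iV. \tag{5.2}$$
The zero subspace has this property. It suffices to show that $V=\mathbb R^n$.

Suppose not, and let $\pi$ be the complexified orthogonal projection onto $V^\perp$. It is nonconstant on $\Gamma$, so it has a pole on the compact Riemann surface of $\Gamma$. In a local coordinate $t$ near that pole,
$$\gamma(t):=\pi\zeta(t)=at^m+O(|t|^{m-1})\qquad(t\to\infty),$$
with $a\ne0$ and $m\ge1$. Rotating $t$, we may assume that $b=\operatorname{Re}a\ne0$. Note that $b\in V^\perp$. Fix $v\in V+iV$. By (5.2), the functions $e_{\gamma(t)+v}$ belong to $X$.

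Let $K$ be a closed ball, let $x_0\in\mathbb R^n$ and $\eta>0$, and put
$$K_\pm=\{x\in K:\pm b\cdot(x-x_0)\ge\eta\}.$$
Suppose that a complex measure $\nu$ on $K_+\cup K_-$ annihilates all the functions $e_{\gamma(t)+v}$. Then
$$F(t):=\int_{K_+}e^{i(\gamma(t)+v)\cdot(x-x_0)}\,d\nu=-\int_{K_-}e^{i(\gamma(t)+v)\cdot(x-x_0)}\,d\nu .$$
In the variable $w=it^m$, a branch of $F$ is holomorphic and of exponential type on $\{\operatorname{Im}w\ge0,\ |w|\ge R\}$. For real $w$, the integrand has modulus
$$\exp\big(w\,b\cdot(x-x_0)+o(|w|)\big).$$
The first integral therefore decays exponentially as $w\to-\infty$, and the second as $w\to+\infty$.

By the Phragmén–Lindelöf principle, $e^{iCw}F$ is bounded on this region for some $C>0$. Its logarithmic integral over the boundary diverges, so $F=0$. By the Hahn–Banach theorem, the function equal to $e_{\gamma(t)+v}$ on $K_+$ and to $0$ on $K_-$ is a uniform limit there of elements of $X$.

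Given $\mu$, take $K$ to contain its support and let $\eta\to0$. We find that
$$\mathbf 1_{\{b\cdot x>s\}}\,e_{\gamma(t)+v}$$
lies in the $L^0(\mu)$ closure of $\mathcal N(I)$ whenever $\mu\{b\cdot x=s\}=0$. This excludes only countably many $s$. Approximation by step functions gives $g(b\cdot x)e_{\gamma(t)+v}\in X$ for every continuous $g$.

Since $\zeta(t)-\gamma(t)\in V+iV$, it follows that $e_{\zeta(t)+v+zb}\in X$ for all $v\in V+iV$, all $z\in\mathbb C$ and all large $t$. By analytic continuation along $\Gamma$, (5.2) holds for $V+\mathbb Rb$. This contradicts the choice of $V$. ∎

*Remark 5.1.* For $0<p<1$ we have not classified all nonhomogeneous operators. For instance, the solutions of the Schrödinger equation $iu_t=u_{xx}$ are dense in measure by Theorem 5.5, but Proposition 5.4 does not apply to this equation.
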